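# Sharp limits of mixed integer models for controlled tabular adjustment under an integrality tolerance

Claude

*Autonomous unpublished manuscript*

**Abstract**

Mixed integer models for controlled tabular adjustment (CTA) may release underprotected cells, because solvers accept any value within $\varepsilon$ of an integer. We study how far a change of model can repair this, for tables whose sensitive cells can be moved independently. A model may have any convex constraints, any number of continuous and binary variables, and $g$ general integer variables. It is judged by the worst point that satisfies its constraints and passes the integrality test. Let $M$ be the bound on the deviations, in half-widths of the protection interval. We prove two sharp results for fixed $g\ge1$ and $\varepsilon\to0$. First, if $\varepsilon^{-1}\log_2^2(1/\varepsilon)\le M\le\varepsilon^{-1-o(1)}$, the largest number of cells that can be protected, up to a small fixed underprotection, is $\left(\frac{g-1}{2}+o(1)\right)\log_2(1/\varepsilon)$. Second, for one cell and any $M\ge1/\varepsilon$, the smallest possible underprotection is of order $\min\{1,\varepsilon^g\sqrt{\varepsilon M}\}$. The largest usable $M$ is thus of order $\varepsilon^{-(2g+1)}$.

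*MSC:* 90C11, 11H06, 52C07, 62Q05

*Keywords:* Mixed integer optimization, statistical disclosure control, controlled tabular adjustment, integrality tolerance, geometry of numbers

## 1. Introduction

Controlled tabular adjustment (CTA) protects a statistical table by publishing a nearby one in which every sensitive cell lies outside a given protection interval (Dandekar and Cox (2002); Castro (2006)). Castro (2011) extended the method to non-additive tables and negative protection levels, and compared eight mixed integer linear models for it.

Section 5 of that work reports a difficulty that the stronger models did not remove. A binary variable may be returned with value $\varepsilon$ instead of $0$, and after multiplication by a large bound $M$ this error moves a cell into its protection interval. Underprotected cells remained even with capped deviations and very tight tolerances, while those tolerances made some feasible instances be declared infeasible.

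Modellers know this effect as trickle flow (Klotz and Newman (2013)). It can be avoided by changing the solver, for instance with exact arithmetic (Cook, Koch, Steffy and Wolter (2013)). Here we ask what can be achieved by changing the model. Binary variables and valid inequalities alone achieve nothing (Proposition 1), so the relevant resource is the number $g$ of general integer variables. For independent sensitive cells, fixed $g\ge1$ and $\varepsilon\to0$, we obtain the following.

- When $M$ is slightly larger than $1/\varepsilon$, the best model protects $\left(\frac{g-1}{2}+o(1)\right)\log_2(1/\varepsilon)$ cells (Theorem 1 and Corollary 1). The corollary also gives the leading constant in a range where $g$ grows.
- For one cell, the best model tolerates $M$ up to order $\varepsilon^{-(2g+1)}$ (Theorem 2). Models that keep the usual constraints and only make the binary variable more accurate stop at order $\varepsilon^{-(g+1)}$.

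The closest published lower bound we know of is the midpoint lemma of Lubin, Vielma and Zadik (2022), which counts integer variables by a parity argument. Cevallos, Weltge and Zenklusen (2018) give bounds for models of small size. Both concern exact integrality. Running the parity argument modulo $\lceil1/\varepsilon\rceil$ only limits the number of cells to about $g\log_2(1/\varepsilon)$, which is more than twice the true value.

The exponent $(g-1)/2$ is the one found by Dudley (1974) for the approximation of convex bodies. Our proof borrows from Arya, da Fonseca and Mount (2012) the idea of packing primal and dual regions at the same time. Their results do not apply directly, because the integer variables may have any range and are only tested modulo one. The main work is to carry out the two packings on the torus and on the integer lattice. The matching model uses a sum of squares, in the manner of Behrend (1946).

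Section 2 below defines the models considered. Section 3 deals with the number of sensitive cells, and Section 4 with the size of the bounds.

## 2. The CTA model with an integrality tolerance

In the model of Castro (2011), the deviations $z$ of a table $a$ with linear relations $(A,b)$ and sensitive cells $\mathscr S$ must satisfy

$$Az=b-Aa,\qquad l_z\le z\le u_z,\qquad z_i\le-lpl_i\ \text{ or }\ z_i\ge upl_i\quad i\in\mathscr S. \tag{1}$$

Whatever the signs of the protection levels, a nonempty interval $(-lpl_i,upl_i)$ becomes $(-1,1)$ after an affine change of variable. From now on, $z\in\mathbb R^s$ denotes these normalized deviations of the $s$ sensitive cells. For $M\ge1$ let

$$F=\big([-M,-1]\cup[1,M]\big)^s .$$

We call the sensitive cells *independent* if the solutions of (1) give exactly the vectors $z\in F$. An example is a table whose sensitive cells are inner cells with normalized bounds $\pm M$, and whose totals are free. Our lower bounds concern independent cells. Our constructions apply to every table with normalized bounds in $[-M,M]$, since the linear constraints of (1) can be added to them.

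Throughout, $0<\varepsilon\le1/8$. We write $\langle x\rangle$ for the $L_\infty$ distance from a number or vector $x$ to the nearest integer point.

**Definition 1** *A model with $g$ general integer variables is a convex set $Q$ of points $(z,y,t)\in\mathbb R^s\times[0,1]^h\times\mathbb R^g$, for some $h$, whose points with integer $y$ and $t$ project exactly onto $F$. A point of $Q$ is accepted if $\langle y\rangle\le\varepsilon$ and $\langle t\rangle\le\varepsilon$. The underprotection $\delta(Q)$ is the supremum of $\max_i(1-|z_i|)$ over the accepted points. We denote by $\delta^*(s,g)$ the infimum of $\delta(Q)$ over all such models.*

Auxiliary continuous variables are allowed, since projecting them out preserves convexity. We have $0\le\delta^*\le1$, and $\delta^*$ is nondecreasing in $s$ and nonincreasing in $g$. The value $1$ corresponds to the centre of the protection interval, which for equal protection levels is the true cell value.

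An accepted point is one that a solver may return, though it need not do so. We take the feasibility tolerance to be zero. The lower bounds remain valid if it is positive, but the upper bounds rely on this assumption.

All eight models of Castro (2011) imply the constraints

$$y_i-M(1-y_i)\le z_i\le-(1-y_i)+My_i,\qquad i=1,\dots,s, \tag{2}$$

with binary $y_i$. No binary model is safer than these.

**Proposition 1** *$\delta^*(s,0)=\min\{1,(M+1)\varepsilon\}$, and this value is attained by (2).*

**Proof** In (2), $y_i\ge1-\varepsilon$ gives $z_i\ge1-(M+1)\varepsilon$, and the case $y_i\le\varepsilon$ is symmetric. Conversely, in any model take two integer points with $z_1=1$ and $z_1=-M$. Their convex combination with weight $\min\{\varepsilon,1/(M+1)\}$ on the second is accepted, and it has the stated underprotection. □

In the rest of the paper we assume $\varepsilon M\ge1$, so that every binary model fails completely.

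## 3. The number of sensitive cells

The main result of this section is the following lower bound.

**Theorem 1** *There is an absolute constant $C$ with the following property. If $g\ge1$, $M\ge128g^2s/\varepsilon$, and some model with $g$ general integer variables has $\delta(Q)<1/2$, then*

$$4^s\le(2gs)^{Cg}\,\varepsilon^{-(g-1)}\log_2(1/\varepsilon). \tag{3}$$

We first give a model showing that the exponent $g-1$ cannot be lowered.

### 3.1. An extended model

**Proposition 2** *For integers $m\ge2$ and $c\ge1$, there is a linear model with $mc$ general integer variables and*

$$\delta(Q)\le16m\,4^{s/(m-1)}\,\varepsilon M\,(8s\varepsilon)^c .$$

**Proof** Split the cells into $m-1$ groups of at most $\lceil s/(m-1)\rceil$ cells, and put $T=2^{\lceil s/(m-1)\rceil}$. Let $H$ be the power of two with $1/(8s\varepsilon)<H\le1/(4s\varepsilon)$. We may assume $H^c\ge T^2$, since otherwise the stated bound exceeds $1$.

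Start from (2). For each group $l$, read the possible values of its binary variables as integers $j<T$. Introduce continuous variables $\lambda_{lj}\ge0$ with $\sum_j\lambda_{lj}=1$, and require each $y_i$ of the group to be the $\lambda$-average of the corresponding bit of $j$. For $r=1,\dots,c$, the general integer variables are

$$t_{lr}=\sum_j\Big\lfloor \frac{H^rj}{T}\Big\rfloor\lambda_{lj}\quad(l<m),\qquad t_{mr}=\sum_{l,j}\Big\lfloor \frac{H^rj^2}{T^2}\Big\rfloor\lambda_{lj}.$$

They are integers whenever $y$ is, so this is a model.

Take an accepted point. Let $\bar y$ be the rounding of $y$, let $j_l$ be its value on group $l$, and put $\omega=\sum_l(1-\lambda_{lj_l})$. Then

$$\max_i|y_i-\bar y_i|\le\omega\le\sum_i|y_i-\bar y_i|\le s\varepsilon .$$

Let $e_{lr}$ be the difference between $t_{lr}$ and its value at $\bar y$, with $e_{l0}=0$. Since $0\le\lfloor H\xi\rfloor-H\lfloor\xi\rfloor<H$ for every $\xi$, we have $|e_{lr}-He_{l,r-1}|\le H\omega$. Hence $|e_{l,r-1}|\le\varepsilon$ implies $|e_{lr}|\le1/2$, and acceptance improves this to $|e_{lr}|\le\varepsilon$.

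For $r=c$ the floors have no effect, because $T^2$ divides $H^c$. Therefore

$$\omega\le\sum_{l,j}\lambda_{lj}(j-j_l)^2=\frac{T^2}{H^c}\Big(e_{mc}-\sum_{l<m}\frac{2j_l}{T}e_{lc}\Big)\le\frac{2m\varepsilon T^2}{H^c}.$$

By (2), the underprotection is at most $2M\omega$, which gives the result. □

### 3.2. Proof of the lower bound

We attach a norm to each of about $2^s$ safe tables, and count the integer vectors in its unit ball. A packing in $\mathbb Z^g$ shows that these counts cannot be too large on average. A packing in the torus $\mathbb R^g/\mathbb Z^g$ shows that they cannot be too small. Two known facts are needed.

**(F1)** If a compact convex set in $\mathbb R^g$ has centroid $o$ and contains $p$, then it contains $o-(p-o)/g$. Thus $o$ is a convex combination of points of the set in which $p$ has weight $1/(g+1)\ge1/(2g)$.

**(F2)** Let $X\subset\mathbb R^g$ be a convex body symmetric about $0$, and let $\|k\|_*=\max_{x\in X}k\cdot x$. For every $u\notin\mathbb Z^g$ there is a nonzero $k\in\mathbb Z^g$ such that

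$$u\in\mathbb Z^g+7g^3\,\frac{\langle k\cdot u\rangle}{\|k\|_*}\,X .$$

The first fact is classical. For ellipsoids, the second is the theorem of Håstad (1988), with the factor $6g^2+1$. The general case loses a further factor $\sqrt g$, by the ellipsoid theorem of John (1948).

Let $Q$ be as in Theorem 1. We may assume $s\ge2$. Put

$$L=128g^2s/\varepsilon,\qquad R=4096g^6s,\qquad B=[-\varepsilon,\varepsilon]^g .$$

Let $\mathscr A$ be the family of sets of $\lfloor s/2\rfloor$ sensitive cells. For each $I\in\mathscr A$ choose an integer point $p^I=(z^I,y^I,t^I)$ of $Q$ with $z^I_i=L-1$ for $i\in I$ and $z^I_i=-1$ otherwise. Put $x_I=\varepsilon t^I$.

Fix $I$, and write $v_J=x_J-x_I$. For a subspace $U\subseteq\mathbb R^g$ define

$$K(U)=\{f\in U:\ \varepsilon\|f\|_1\le1,\ \ 1+f\cdot v_J\ge0\ \text{ for all }J\in\mathscr A\},$$

$$\varphi_U(J)=\max_{f\in K(U)}(1+f\cdot v_J),\qquad \|f\|_U=\max\Big\{\varepsilon\|f\|_1,\ \max_J\frac{|f\cdot v_J|}{\varphi_U(J)}\Big\}.$$

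Here $\varphi_U\ge1$, and $\|\cdot\|_U$ is a norm on all of $\mathbb R^g$ that is at most $1$ on $K(U)$. As $U$ grows, $\varphi_U$ increases and the norm decreases. By (F1), the centroid $f_U$ of $K(U)$ satisfies

$$1+f_U\cdot v_J\ge\varphi_U(J)/(2g)\qquad\text{for all }J. \tag{4}$$

Start with $U_0=\{0\}$. As long as some $k_{j+1}\in\mathbb Z^g\setminus U_j$ has $\|k_{j+1}\|_{U_j}\le R$, let $U_{j+1}$ be the span of $U_j$ and $k_{j+1}$. Call the final subspace $U$, and write $\varphi_I$, $f_I$ and $\|\cdot\|_I$ for $\varphi_U$, $f_U$ and $\|\cdot\|_U$. Then

$$\|k_j\|_I\le R\ \text{ for all }j,\qquad \|k\|_I>R\ \text{ for all }k\in\mathbb Z^g\setminus U. \tag{5}$$

Finally, among the vectors $v_J/\varphi_I(J)$ choose a basis $u_i=v_{J_i}/\varphi_I(J_i)$, $i=1,\dots,d$, of their span, of maximum volume. By Cramer's rule, every $v_J/\varphi_I(J)$ is a combination of the $u_i$ with coefficients in $[-1,1]$.

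The safety of $Q$ is used only in the next lemma.

**Lemma 1** *$\varphi_I(J)>32g$ for all $J\ne I$.*

**Proof** We first show that, for every $J$,

$$-v_J/\varphi_I(J)\in\operatorname{conv}\{v_{J'}:J'\in\mathscr A\}+B+U^\perp .$$

Otherwise, separation gives a nonzero $f\in U$ with $f\cdot v_J/\varphi_I(J)>\alpha+\varepsilon\|f\|_1$, where $\alpha=-\min_{J'}f\cdot v_{J'}\ge0$. Scale $f$ so that $\alpha+\varepsilon\|f\|_1=1$. Then $f\in K(U)$ and $f\cdot v_J>\varphi_I(J)$, which is impossible.

So for each $J\ne I$ there are nonnegative weights on $\mathscr A\setminus\{I\}$ whose combination of the vectors $v_{J'}$ lies in $B+U^\perp$. Their total is at most $2$, and the weight of $J$ is at least $1/\varphi_I(J)$.

Suppose that $\varphi_I(J_0)\le32g$ for some $J_0\ne I$. Let $\mu$ be the sum of these weight vectors for $J_0,J_1,\dots,J_d$. Its total $|\mu|$ lies in $[1/(32g),4g]$, and $\sum_J\mu_Jv_J\in2gB+U^\perp$.

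Every $J\ne I$ contains a cell outside $I$. Hence there is a cell $i^*\notin I$ for which $\mu^*=\sum_{J\ni i^*}\mu_J$ lies in $[|\mu|/s,|\mu|]$. Put $\theta=1/(\varepsilon L\mu^*)$. Then

$$\frac1{512g^3s}\le\theta\le\frac1{4g},\qquad\theta|\mu|\le\frac12 .$$

In particular, $\theta\sum_J\mu_Jv_J=w+u$ with $w\in\frac12B$ and $u\in U^\perp$.

Apply (F2) to $u$, with $X$ the convex hull of $B$ and the points $\pm v_J/\varphi_I(J)$, so that $\|\cdot\|_*=\|\cdot\|_I$. An integer vector $k$ with $k\cdot u\ne0$ lies outside $U$. By (5), it follows that $u\in\mathbb Z^g+\rho X$, where $\rho=4g^3/R\le\theta/2$. Thus there are numbers $|\gamma_i|\le\rho$ such that

$$u+\sum_i\gamma_iu_i\in\mathbb Z^g+\rho B .$$

Let $\lambda$ be obtained from $\theta\mu$ by adding $\gamma_i/\varphi_I(J_i)$ to coordinate $J_i$, for $i=1,\dots,d$. Since $\mu_{J_i}\ge1/\varphi_I(J_i)$, we have

$$\tfrac12\theta\mu\le\lambda\le\tfrac32\theta\mu,\qquad\sum_J\lambda_J\le1,\qquad\Big\langle\sum_J\lambda_Jv_J\Big\rangle\le\varepsilon .$$

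The point $p^I+\varepsilon\sum_J\lambda_J(p^J-p^I)$ belongs to $Q$. Its binary part is within $\varepsilon$ of $y^I$, and its general integer part is $t^I+\sum_J\lambda_Jv_J$, so it is accepted. But it has

$$z_{i^*}=-1+\varepsilon L\sum_{J\ni i^*}\lambda_J\in[-\tfrac12,\tfrac12],$$

which contradicts $\delta(Q)<1/2$. □

Now let $I$ vary, and define

$$n_I=\#\{k\in\mathbb Z^g:\|k\|_I\le1\}\ge1,\qquad D_I=\max_J\varphi_I(J).$$

Let $P$ be the convex hull of the points $x_I$, let $\operatorname{diam}P$ be its $L_\infty$ diameter, and put $\Delta=\min\{1,\operatorname{diam}P\}$. Since $\varphi_I\le1+\operatorname{diam}P/\varepsilon$, Lemma 1 gives $\operatorname{diam}P\ge\varepsilon$.

**Lemma 2** *With $S=6g^2R$,*

$$\sum_I\frac{n_I}{D_I}\le\frac{6S}{\Delta}\Big(\frac{3S}{\varepsilon}\Big)^{g-1}\Big(1+\ln\frac{3S}{\varepsilon}\Big).$$

**Proof** Write $5g^2Rf_I$ in the basis $k_1,k_2,\dots$ of $U$ and round its coefficients. By (5), this gives an integer vector within $\|\cdot\|_I$-distance $gR/2$. Adding the vectors counted by $n_I$, we obtain $n_I$ integer vectors $f$ with $\|f-5g^2Rf_I\|_I\le gR$.

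For $J\ne I$, (4) and Lemma 1 give $f_I\cdot v_J\ge\varphi_I(J)/(4g)$. Each of these vectors therefore has $f\cdot v_J>0$. So $I$ is the unique minimizer of $J\mapsto f\cdot x_J$, and no vector is obtained from two different sets $I$.

Each of them also has $\|f\|_I\le S$. Let $w$ be a difference of two points $x_J$ with $\|w\|_\infty=\operatorname{diam}P$. Then $\|f\|_\infty\le S/\varepsilon$ and $1+|f\cdot w|\le3SD_I$. Consequently

$$\sum_I\frac{n_I}{D_I}\le3S\sum_{f\in\mathbb Z^g,\ \|f\|_\infty\le S/\varepsilon}\frac1{1+|f\cdot w|}.$$

Choose a coordinate in which $w$ attains its norm, and fix the other coordinates of $f$. There are at most $(3S/\varepsilon)^{g-1}$ ways to do so. The values $f\cdot w$ then form an arithmetic progression with at most $3S/\varepsilon$ terms and step at least $\Delta$. Their contribution to the last sum is at most $(2/\Delta)(1+\ln(3S/\varepsilon))$. □

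The next lemma shows that a congruence modulo one between a point near $x_I$ and a point of $P$ forces the latter to be near $x_I$ too. Put

$$\eta=\frac1{12gR},\qquad Y_I=\operatorname{conv}\{v_J/\varphi_I(J):J\in\mathscr A\}.$$

**Lemma 3** *Let $p=\sum_J\pi_Jx_J$ be a convex combination, let $x\in Y_I+2B$, and let $0<\sigma\le\eta$. If $\sigma(p-x_I-x)\in\mathbb Z^g$, then $\sum_J\pi_J\varphi_I(J)\le8g$.*

**Proof** Note that $|f\cdot x|\le3\|f\|_I$ for every $f$. Put $w=p-x_I-x$. We prove by induction on $j$ that

$$w\in U_j^\perp\qquad\text{and}\qquad\sum_J\pi_J\varphi_{U_j}(J)\le8g .$$

This is clear for $j=0$, since $\varphi_{U_0}=1$. If it holds for $j$, then

$$|k_{j+1}\cdot\sigma w|\le\eta(8gR+3R)<1 .$$

The left side is an integer, so it is zero, and $w\in U_{j+1}^\perp$. The vector $f=f_{U_{j+1}}$ has $\|f\|_I\le1$, and hence $f\cdot(p-x_I)=f\cdot x\le3$. By (4), $\sum_J\pi_J\varphi_{U_{j+1}}(J)\le2g(1+3)$. □

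**Lemma 4** $\displaystyle\sum_I\frac{D_I}{n_I}\le34g^2(600g^4R)^g\,\Delta .$

**Proof** Translate the points $x_I$ so that $P$ has centroid $0$; this does not affect their differences. For each $I$ choose at least $D_I/(34g^2)$ numbers $r\in[1/2,1]$, spaced $17g^2/D_I$ apart, and consider the sets

$$Z_{I,r}=\eta r\,(x_I+Y_I+B).$$

*Their images in the torus are disjoint.* Suppose that $\eta r(x_I+\xi+w)$ and $\eta r'(x_{I'}+\xi'+w')$ are congruent modulo $\mathbb Z^g$, where $\xi\in Y_I$, $\xi'\in Y_{I'}$, $w,w'\in B$ and $r'\le r$. Put $c=r'/r\ge1/2$. Lemma 3 applies with

$$\sigma=\eta r,\qquad x=\xi+w-cw',\qquad p=c\,(x_{I'}+\xi')+(1-c)\,0 .$$

By Lemma 1, $x_{I'}+\xi'$ is a convex combination of the points $x_J$ with weight at least $1/2$ on $I'$. So we may take $\pi_{I'}\ge1/4$. Lemma 3 gives $\varphi_I(I')\le32g$, and therefore $I'=I$.

By (F1), we may also take $\pi_J\ge(1-c)/(2g)$ for a set $J$ attaining $D_I$. Lemma 3 then gives $r-r'\le1-c\le16g^2/D_I$, and therefore $r'=r$.

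*Each image has measure at least $(600g^4R)^{-g}/n_I$.* Extend the list $u_1,\dots,u_d$ by the $g$ coordinate vectors multiplied by $\varepsilon$. Then $\max_i|k\cdot u_i|\ge\|k\|_I/g$ for every $k$.

For each vector $u_i$ of the list take $g$ independent uniform points of the segment $[0,\eta u_i/(2g^2)]$, and add all these points to $\eta rx_I$. The resulting random point lies in $Z_{I,r}$. A uniform point of a segment $[0,v]$ has Fourier coefficient of modulus at most $\min\{1,1/|k\cdot v|\}$ at $k$. With $\tau=2g^3/\eta=24g^4R$, the Fourier coefficients $c_k$ of our random point on the torus thus satisfy

$$|c_k|^2\le\min\{1,(\tau/\|k\|_I)^{2g}\}.$$

A ball of radius $\varrho\ge1$ in the norm $\|\cdot\|_I$ can be covered by $(5\varrho)^g$ balls of radius $1/2$. Each of these contains at most $n_I$ integer points. Summing over dyadic shells gives

$$\sum_k|c_k|^2\le n_I(5\tau)^g\Big(1+\sum_{j\ge0}2^{(j+1)g}2^{-2gj}\Big)\le n_I(25\tau)^g .$$

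By Parseval's identity, the random point has a density whose squared $L_2$ norm is at most $n_I(25\tau)^g$. By the Cauchy–Schwarz inequality, its support has measure at least the inverse of this number, as claimed.

All the sets $Z_{I,r}$ lie in $\eta(P+B)$, which is contained in a cube of side $\operatorname{diam}P$. The total measure of their images is therefore at most $\Delta$, and the lemma follows. □

**Proof of Theorem 1** By the Cauchy–Schwarz inequality,

$$\frac{4^s}{(s+1)^2}\le|\mathscr A|^2\le\Big(\sum_I\frac{n_I}{D_I}\Big)\Big(\sum_I\frac{D_I}{n_I}\Big).$$

Insert Lemmas 2 and 4. The factor $\Delta$ cancels, and $R$ and $S$ are bounded by fixed powers of $2gs$. This gives (3). □

### 3.3. Comparison of the two bounds

**Corollary 1** *Fix $0<\delta<1/2$, put $\Lambda=\log_2(1/\varepsilon)$, and let $\varepsilon\to0$.*

*(i) Let $g\ge1$ be fixed and $\Lambda^2/\varepsilon\le M\le\varepsilon^{-1-o(1)}$. The largest number of independent cells for which some model has $\delta(Q)\le\delta$ is $\left(\frac{g-1}2+o(1)\right)\Lambda$.*

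*(ii) Suppose that $\log s=o(\Lambda)$, $M\ge128s^3/\varepsilon$ and $\log M=o(s)$. The least $g$ for which some model has $\delta(Q)\le\delta$ is $(2+o(1))\,s/\Lambda$.*

**Proof** (i) Fix a small $\gamma>0$. For $s=\lceil(\frac{g-1}2+\gamma)\Lambda\rceil$ and small $\varepsilon$, the condition on $M$ in Theorem 1 holds and (3) fails. Larger values of $s$ are excluded by monotonicity. Conversely, let $g\ge2$ and $s\le(\frac{g-1}2-\gamma)\Lambda$. Then the bound of Proposition 2, with $m=g$ and $c=1$, tends to zero.

(ii) Proposition 1 excludes $g=0$. For $1\le g\le s$, Theorem 1 gives $2s\le(1+o(1))g\Lambda$, and this inequality is trivial for $g>s$. Conversely, fix $m$ and use Proposition 2 with

$$c=\left\lceil\frac{2s/(m-1)+\log_2(16m\varepsilon M/\delta)}{\log_2(1/(8s\varepsilon))}\right\rceil .$$

Since $\Lambda\le\log_2M=o(s)$, we get $mc=\left(\frac{2m}{m-1}+o(1)\right)s/\Lambda$. Finally, $m$ can be taken arbitrarily large. □

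## 4. Large bounds on the deviations

We now take one sensitive cell and let $M$ be arbitrarily large. We use Dirichlet's pigeonhole argument in the following form: among more than $q^g$ vectors of $\mathbb R^g$, with $q$ a positive integer, two have a difference $x$ with $\langle x\rangle\le1/q$.

The obvious remedy is to keep (2) and make $y$ more accurate. Adding integer variables $t_j=H^jy$, $j=1,\dots,g$, with $H=\lfloor1/(2\varepsilon)\rfloor$, reduces the underprotection to at most $(M+1)\varepsilon H^{-g}$.

No added constraints that leave out $z$ can improve this order. Indeed, let $N=\lceil1/\varepsilon\rceil^g$, and move in steps of $\varepsilon/N$ from an integer point with $y=1$ towards one with $y=0$. The pigeonhole argument gives an accepted point with $\varepsilon/N\le1-y\le\varepsilon$. Then (2) allows an underprotection of at least $\min\{1,\varepsilon M/N\}$.

General models can replace the factor $\varepsilon M$ by its square root, and they can do no better.

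**Theorem 2** *For $g\ge1$, $0<\varepsilon\le1/8$ and $\varepsilon M\ge1$,*

$$\min\Big\{\frac12,\ \frac14\Big(\frac\varepsilon3\Big)^g\sqrt{\varepsilon M}\Big\}\le\delta^*(1,g)\le8\,(8\varepsilon)^g\sqrt{\varepsilon M}.$$

*The upper bound is achieved by a linear model. In particular, for fixed $g$ and fixed $0<\delta<1/2$, the largest $M$ that admits a model with $\delta(Q)\le\delta$ is of order $\varepsilon^{-(2g+1)}$ as $\varepsilon\to0$.*

### 4.1. Proof of the lower bound

Put $N=\lceil2/\varepsilon\rceil^g\le(3/\varepsilon)^g$. Suppose that $\delta(Q)\le\delta$ for some

$$0<\delta<\min\Big\{\frac12,\frac{\sqrt{\varepsilon M}}{4N}\Big\}.$$

For each $z\in F$ choose an integer point $p(z)$ of $Q$ above $z$, with general integer part $t(z)$. Put

$$d=\frac{t(1)-t(-M)}{M+1},\qquad e(z)=t(z)-t(1)-(z-1)d .$$

Let $z_0\in[1,M]$, $0<\rho\le\varepsilon$ and $\zeta$ be such that $z'=z_0-(z_0-\zeta)/\rho$ lies in $[-M,1]$. Let $p'$ be the point above $z'$ of the segment from $p(-M)$ to $p(1)$. The point $(1-\rho)p(z_0)+\rho p'$ of $Q$ has $\langle y\rangle\le\varepsilon$ and

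$$z=\zeta,\qquad t=t(z_0)-(z_0-\zeta)d-\rho\,e(z_0). \tag{6}$$

First take $z_0=1$, $\rho=\varepsilon$ and $\zeta=1-\mu$. Since $e(1)=0$ and $\delta(Q)\le\delta$, we obtain

$$\langle\mu d\rangle>\varepsilon\qquad\text{for all }\mu\in(\delta,1]. \tag{7}$$

Next apply the pigeonhole argument to the vectors $2j\delta d$, $j=0,\dots,N$. It gives $z_0\in[2\delta,2\delta N]$ with $\langle z_0d\rangle\le\varepsilon/2$. By (7), $z_0>1$. Also $z_0\le2\delta N\le M$.

Finally, consider the pairs $(\zeta,\rho)$ in which $\zeta\in[0,1/2]$ is a multiple of $2\delta$ and $\rho\in[0,\varepsilon]$ is a multiple of $2z_0/M$. Their number is at least

$$\frac1{4\delta}\cdot\frac{\varepsilon M}{2z_0}\ge\frac{\varepsilon M}{16\delta^2N}>N .$$

Subtracting two of them, we find a nonzero pair with $|\zeta|\le1/2$, $0\le\rho\le\varepsilon$ and $\langle\zeta d-\rho e(z_0)\rangle\le\varepsilon/2$. By (7), $\rho\ne0$, so $\rho\ge2z_0/M$.

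As $z_0/2\le z_0-\zeta\le2z_0$, we have $z'\in[-M,0]$. The point (6) is therefore accepted, and it has $|z|\le1/2$. This contradicts $\delta<1/2$. □

### 4.2. Proof of the upper bound

The general integer variables will measure one function of $z$ modulo one, with high accuracy. This function has two branches. At each safe value we select a branch on which no move into the protection interval can pass unnoticed.

Put

$$H=\Big\lfloor\frac1{4\varepsilon}\Big\rfloor,\qquad\alpha=\frac1{32\sqrt{\varepsilon M}},\qquad W=\frac1{16\varepsilon},\qquad Z=\frac1{4\alpha},\qquad\omega=\alpha+\frac W{2M},$$

so that $8\le Z\le M$. With $z^\pm=\max\{\pm z,0\}$, the two branches are

$$h^{\uparrow}(z)=\alpha z+W(1-z^-/M),\qquad h^{\downarrow}(z)=\alpha z-W(1-z^+/M).$$

Cover $F$ by finitely many closed intervals, each with a branch, as follows.

- On $[1,Z]$ use $h^\uparrow$.
- On $[Z,M]$ use $h^\uparrow$ where $\omega z\in\mathbb Z+[0,\frac12]$, and $h^\downarrow$ where $\omega z\in\mathbb Z+[\frac12,1]$.
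- On $[-M,-1]$ use the mirror images of these intervals, with the opposite branches.

Let $h_I$ denote the branch of an interval $I$; it is affine on $I$. Subdivide the intervals so that each $I$ has integers $t_{I1},\dots,t_{Ig}$ with $|t_{Ij}-H^{j-1}h_I|\le1/2$ on $I$. The model is

$$\lambda\ge0,\qquad\sum_I\lambda_I=1,\qquad\sum_I\lambda_I\min I\le z\le\sum_I\lambda_I\max I,\qquad t_j=\sum_I\lambda_It_{Ij}.$$

Its binary variables are the $\lambda_I$ and their partial sums in some fixed order.

Take an accepted point. The partial sums must jump from at most $\varepsilon$ to at least $1-\varepsilon$. So some $\lambda_{I_0}$ is at least $1-2\varepsilon$, and hence at least $1-\varepsilon$. Write $z=\sum_I\lambda_Iz_I$ with $z_I\in I$, let $z_0=z_{I_0}$, and put

$$D=\sum_I\lambda_I\big(h_I(z_I)-h_{I_0}(z_0)\big).$$

The number $t_j-t_{I_0j}$ differs from $H^{j-1}D$ by at most $\varepsilon$. Hence $\langle H^{j-1}D\rangle\le2\varepsilon$ for $j=1,\dots,g$. Since $2\varepsilon H\le1/2$, induction on $j$ gives $\langle H^{j-1}D\rangle=H^{j-1}\langle D\rangle$. Therefore

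$$\langle D\rangle\le\alpha\delta,\qquad\text{where }\ \delta=\frac{2\varepsilon H^{1-g}}{\alpha}\le8(8\varepsilon)^g\sqrt{\varepsilon M}. \tag{8}$$

We suppose that $|z|<1-\delta$, so that in particular $\delta<1$, and contradict (8). Since $h^\downarrow(-z)=-h^\uparrow(z)$, we may assume $z_0\ge1$.

Write $D=\alpha(z-z_0)+E$. Both branches differ from $\alpha z$ by at most $W$, so $|E|\le2W\varepsilon=1/8$. We also have $h^\downarrow\le h_I\le h^\uparrow$ and $\sum_I\lambda_Iz_I^+\ge(1-\varepsilon)z_0$. It follows that

$$E\le-\frac WM\sum_I\lambda_Iz_I^-\le-\frac WM\big((1-\varepsilon)z_0-1\big)\qquad\text{if }h_{I_0}=h^\uparrow, \tag{9}$$

$$E\ge\frac WM\Big(\sum_I\lambda_Iz_I^+-z_0\Big)\ge-\frac WM\,\varepsilon z_0\qquad\text{if }h_{I_0}=h^\downarrow. \tag{10}$$

If $I_0\subseteq[1,Z]$, then $E\le0$ by (9). Hence $-\frac12<-\alpha(Z+1)-\frac18\le D<-\alpha\delta$, which contradicts (8).

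If $I_0\subseteq[Z,M]$, put

$$\gamma=\frac{Wz_0}{2M},\qquad\psi=D+\omega z_0=\alpha z+E+\gamma .$$

From $z_0\ge Z$ we get $\gamma\ge8\alpha$. From $1>z\ge(1-\varepsilon)z_0-\varepsilon M$ we get $z_0\le4\varepsilon M$, so $\gamma\le1/8$. Thus $|\psi|\le9/32$. There are two cases.

- If the branch is $h^\uparrow$, then (9) and $z_0\ge8$ give $E\le-3\gamma/2$, so $\psi\le-3\alpha$. By the choice of branch, $-D=\omega z_0-\psi\in\mathbb Z+[3\alpha,\frac{25}{32}]$.
- If the branch is $h^\downarrow$, then (10) gives $E\ge-\gamma/2$, so $\psi\ge3\alpha$. By the choice of branch, $-D\in\mathbb Z+[\frac7{32},1-3\alpha]$.

In both cases $\langle D\rangle\ge3\alpha>\alpha\delta$, which contradicts (8). Hence $\delta(Q)\le\delta$. □

## 5. Conclusions

Among binary models, those of Castro (2011) already have the smallest worst-case underprotection that an integrality tolerance permits. General integer variables do help, and for independent cells their effect is now determined in two regimes. When the bounds are just large enough to defeat binary models, each general integer variable after the first protects about $\frac12\log_2(1/\varepsilon)$ cells. For a single cell, each one multiplies the usable bound by a factor of order $\varepsilon^{-2}$.

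These results describe limits, and we have not tested the models computationally. The models can be very large, and the factor $(2gs)^{Cg}$ in Theorem 1 is significant at the tolerances used in practice. The exact trade-off when $s$, $\log(\varepsilon M)$ and $\log(1/\varepsilon)$ are all of the same order remains open, as does the effect of a positive feasibility tolerance on the upper bounds.
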